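# Exponential Separations in Symmetric Networks Without Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zweig and Bruna separated DeepSets from Relational Networks for holomorphic activations, and conjectured that the gap survives without that restriction. For sets of plain vectors it is now known to disappear. We show that it is present, for ReLU and at any depth, when the set elements are graphs and the networks respect their symmetry. We construct a function that both architectures compute exactly on every input. A Relational Network of polynomial size computes it with one pooled feature, while DeepSets need exponential size even to approximate it. The same construction separates graph networks of orders $k$ and $k+1$ for every $k\ge3$, on a function that order three can already represent. The lower bounds rest on a complexity assumption implied by the hardness of factoring, and we prove that this assumption is necessary. Unconditionally, we show that Weisfeiler–Leman invariants of dimension at least two can be inverted in polynomial time if and only if $\mathsf P=\mathsf{NP}$, which answers a question of Otto.

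## 1 Introduction

Symmetric architectures differ in how many objects they allow to interact before pooling. DeepSets [24] process one set element at a time, Relational Networks [19] process pairs, and higher-order graph networks [14, 16] process longer tuples. Higher order can help in two ways. It can make new functions representable, which the Weisfeiler–Leman (WL) hierarchy describes exactly. It might also make a representable function much cheaper.

Zweig and Bruna [25] proved a result of the second kind: with holomorphic activations, DeepSets need exponential width to match a small Relational Network. They conjectured the same for non-analytic activations, and pointed to graphs as a natural extension.

Later work went against the conjecture. Polynomial width suffices for real DeepSets [2, 22]. Bhattacharyya [6] showed that, on Boolean inputs, stacked DeepSets simulate any network for a symmetric function with nearly linear overhead. He proved the same for pairwise graph networks on every function they can represent, and left order three and above open. These results suggest that, for real networks, representability might be the only exponential obstacle.

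We show that it is not. Our hard inputs are graphs that contain the solution of a computational problem. A network of order three can verify that a solution is present, but reading the solution takes higher-order interaction. A lower-order network can give the right answer only by solving the problem itself.

**Summary of Contributions.**

- We separate DeepSets from Relational Networks on sets of graphs. The lower bound allows the usual real activations, any depth, and any number of equivariant pooling layers.
- We separate order $k$ from order $k+1$ for every $k\ge3$, and every fixed order from unconstrained networks. All targets are exactly representable at order three.
- We show that these separations are equivalent to a worst-case hardness assumption.
- We determine the complexity of reconstructing a structure from its WL invariant.

## 2 Setup and Main Result

### 2.1 Symmetric Architectures

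A *graph* is a tensor $x\in\{0,1\}^{D\times D\times C}$, with $D$ vertices and $C$ feature channels. An input is a set $X=(x_1,\dots,x_N)$ of graphs on a common vertex set. A function is *symmetric* if it is invariant under reordering the set and under relabelling the vertices. This is the setting of sets of symmetric elements [5, 15].

**Definition 2.1.** A *graph network of order $k\ge2$* keeps a vector $h_t$, initially zero, for each $t\in[D]^{k-1}$. It applies *vertex layers*

$$h_t\leftarrow\rho\Big(h_t,\ \sum_{d=1}^D\psi\big(x[t,d],(h_{t'})_{t'}\big)\Big)$$

and outputs $\rho(\sum_t h_t)$. Here $x[t,d]$ is the restriction of $x$ to the $k$ vertices $(t,d)$, together with their equality pattern. The index $t'$ ranges over the $(k-1)$-tuples formed from these vertices. Each layer has its own maps $\psi$ and $\rho$.

The order counts the vertices that interact. Order two includes message passing, and order three has the distinguishing power of the networks in [14]. In general, order $k$ corresponds to $(k-1)$-dimensional WL and to the $k$-variable counting logic $\mathsf C^k$ [7].

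**Definition 2.2.** A *singleton network of order $k$* keeps vectors $h_{n,t}$. It interleaves vertex layers, applied to each $x_n$ separately, with *pooling layers*

$$h_{n,t}\leftarrow\rho\Big(h_{n,t},\ \sum_{n'=1}^Nh_{n',t}\Big),$$

and outputs $\rho(\sum_{n,t}h_{n,t})$.

With one pooling layer, this includes DeepSets whose encoder and readout are graph networks.

**Definition 2.3.** A *pairwise network of order $k$* and symmetric width $L$ has the form

$$f(X)=\rho\Big(\sum_{n,n'=1}^N\psi(x_n,x_{n'})\Big),$$

where $\psi$ is an $\mathbb R^L$-valued graph network of order $k$, applied to the stacked channels of its arguments.

The maps inside the layers are feedforward networks of any depth. We fix a Lipschitz activation that can be evaluated to any precision in time polynomial in the number of bits. ReLU, tanh and GELU are examples. A network has *size* at most $S$ if it has at most $S$ weights, each of magnitude at most $2^S$.

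### 2.2 Main Result

A *verifier* is a Boolean circuit that takes an instance $y$ and a certificate $z$, and either rejects or outputs a bit. We require that all accepted certificates for $y$ give the same bit, written $\mathrm{ans}(y)$. A *solver* is a circuit that computes $\mathrm{ans}(y)$ from $y$ alone, whenever $y$ has an accepted certificate.

**Assumption 2.4.** There is $c_0>0$ such that, for all large $s$, some verifier of size at most $s$ has no solver of size $\exp(s^{c_0})$.

This is a nonuniform, quantitative form of the existence of inseparable disjoint $\mathsf{NP}$ pairs [11]. It holds if factoring $m$-bit integers needs circuits of size $\exp(m^{\Omega(1)})$. In that case the certificate is the prime factorization, and the answer is a requested bit of the smallest factor.

**Theorem 2.5 (DeepSets and Relational Networks).** Under Assumption 2.4 there is $c>0$ with the following property. For all large $s$ there are $N,D,C\le\mathrm{poly}(s)$, a symmetric Boolean function $g$, and a distribution $\mu$ such that:

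1. A ReLU singleton network of order three, with one pooling layer, computes $g$ on every input.
2. A ReLU pairwise network of order three, with $L=1$ and size $\mathrm{poly}(s)$, computes $g$ on every input.
3. Every singleton network $f$ of order $k<(\log s)^{1/4}$ and size at most $\exp(s^c)$ satisfies
$$\|f-g\|_{L_2(\mu)}^2\ge\tfrac15 .$$

For comparison, the constant $1/2$ has squared error $1/4$.

**Theorem 2.6 (Order hierarchy).** Fix $k\ge3$. Under Assumption 2.4 there is $c>0$ with the following property. For all large $s$ there are a Boolean function $g$ of graphs with $D=O_k(s)$ and $C\le\mathrm{poly}(s)$, and a distribution $\mu$, such that:

1. A ReLU graph network of order three computes $g$ on every input.
2. A ReLU graph network of order $k+1$ and size $\mathrm{poly}(s)$ computes $g$ on every input.
3. Every graph network $f$ of order $k$ and size at most $\exp(s^c)$ has $\|f-g\|^2_{L_2(\mu)}\ge\frac15$.

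There is also a function with $D\le\mathrm{poly}(s)$ that satisfies (1), is computed by an ordinary ReLU network of size $\mathrm{poly}(s)$, and satisfies (3) for all $k<(\log s)^{1/4}$ at once.

The remaining two theorems need no assumption. Let $\sigma(s)\ge s$ be a nondecreasing bound such that every verifier of size at most $s$ has a solver of size $\sigma(s)$.

**Theorem 2.7 (The assumption is necessary).** Fix $k$. Suppose a Boolean function $g$ is computed by some singleton network of order $k$, and also by a Boolean circuit of size $s\ge ND^2C$. Then $g$ is computed by a ReLU singleton network of order $k$ and size $\mathrm{poly}(\sigma(\mathrm{poly}(s)))$. The same holds for graph networks.

Our hard functions have polynomial-size circuits. The existence of such functions with either separation therefore implies Assumption 2.4.

For a finite relational structure $x$, let $I_k(x)$ be its $(k-1)$-dimensional WL invariant. This lists the stable colours with their atomic types, class sizes and refinement counts. To *invert* $I_k$ is to construct, given $I_k(x)$, some structure with that invariant.

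**Theorem 2.8 (Inverting WL).** Over a fixed vocabulary of three binary relations:

1. For every $k\ge3$, the invariant $I_k$ can be inverted in polynomial time if and only if $\mathsf P=\mathsf{NP}$.
2. Unless factoring is in polynomial time, some polynomial-time property that depends only on $I_3$ is not definable in fixed-point logic with counting.

**Remark 1.** The exact representations extend to all real tensors. Let $\delta(X)$ be the sum of the distances of the entries of $X$ from $\{0,1\}$, and let $\mathrm{clip}$ be truncation to $[0,1]$. If a network $f$ computes $g$ on Boolean inputs, consider

$$\mathrm{ReLU}\big(\mathrm{clip}\,f(\mathrm{clip}(3X-1))-3\delta(X)\big).$$

This function extends $g$ and does not depend on the choice of $f$. Computing it takes one more pooled feature.

## 3 Related Work

### 3.1 Separations Between Set Architectures

The separation of [25] restricts only the symmetric width, but requires holomorphic activations. Without that requirement, width $2ND+1$ suffices for $N$ vectors in $\mathbb R^D$ [2], and DeepSets attain the optimal approximation rates for Hölder functions [21]. Communication arguments give separations that are polynomial in $N$, between singletons and pairs [6] and between pairs and triples for one attention layer [18]. Our lower bounds are exponential in a power of the whole input length.

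### 3.2 Graph Network Expressivity

The correspondence between graph networks and WL [14, 16, 23] describes which functions are representable. The strictness of that hierarchy [7] gives functions that a lower order cannot compute at any size. The closest work on efficiency for representable functions is [6]. It shows that Theorem 2.6 has no analogue at $k=2$, and asks whether cheap simulation continues at higher orders. Under Assumption 2.4, it does not.

### 3.3 Inversion of Invariants

Otto [17] inverted $I_2$ in polynomial time and posed the problem for $k\ge3$. His motivation was whether fixed-point logic with counting captures the polynomial-time properties that are invariant under finite-variable counting logic. Kiefer, Schweitzer and Selman [13] refined the two-variable case. Grohe [10] gave a negative answer for the logics without counting, by showing that the smallest structure can be enormous compared with its invariant. That approach does not apply to $I_k$, which records the size of the structure.

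### 3.4 Hiding by Symmetry

Our gadget for one bit is that of Cai, Fürer and Immerman [7]. Tracking the few objects on which a value depends is related to the support arguments of [3]. Splitting a product into products of shares is standard in private circuits [12], and the use of local masks resembles randomized encodings [4]. The new step is to turn the re-randomization of *quadratic* constraints into graph isomorphisms, while keeping the constraints checkable with three variables.

## 4 Warmup: Hiding One Bit

### 4.1 Shares and Masks

All arithmetic on bits is in $\mathbb F_2$. Split a bit $w$ into shares, $w=a_1+\dots+a_q$. For each pair $e\subset[q]$ take a mask bit $\alpha_e$. The masked shares

$$\tilde a_u=a_u+\sum_{e\ni u}\alpha_e$$

still sum to $w$.

Now build a graph. Each pair $e$ gets two identically labelled vertices, one for each value of $\alpha_e$. Each index $u$ gets one vertex for each assignment to $(\alpha_e)_{e\ni u}$. That vertex is joined to the mask values it uses and is labelled with $\tilde a_u$.

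A network of order $q$ reads $w$ by adding the labels of $q$ compatible vertices. On the other hand, flipping two shares $a_u$ and $a_{u'}$ gives an isomorphic graph, and the isomorphism fixes the vertices of all other shares. A network of order below $q$ always leaves some share untouched, and any change can be moved onto that share. This is why it cannot see $w$.

### 4.2 Why This Is Not Yet a Separation

Place this gadget next to an instance $y$, with $w=\mathrm{ans}(y)$. The function "output $w$" is cheap at order $q$, but lower orders cannot represent it. The function "output $\mathrm{ans}(y)$" is representable at low order, but is expensive at every order.

We need these to be the same function. That requires a low-order test which forces $w=\mathrm{ans}(y)$ in *every* graph that passes it, and which still reveals nothing about $w$.

## 5 Proof Sketch of Main Result

### 5.1 Challenges for Nonlinear Constraints

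We hide every wire of the verifier as in Section 4 and certify every gate. Linear constraints cannot suffice, since Gaussian elimination would recover the answer. We therefore use equations $w_iw_j+w_l=b$.

Such an equation is a sum of $q^2$ terms, and each term involves at most one share of each variable. We certify that the terms sum to zero by a flow on $q^2$ points whose divergence is the list of terms.

Masking a share now changes the flow by an amount that depends on another share, which threatens to expose it. The two orders of masking the factors give flows that differ by a square cycle. We give each square its own mask bit, stored in a four-vertex gadget together with a mask bit of the first factor. The map $(\alpha,\lambda)\mapsto(\alpha,\lambda+\alpha)$ is a symmetry of this gadget, and it absorbs the dependence.

### 5.2 Sketch of the Lower Bound

Fix a few vertices, and consider a sum over one further gadget. We show that an isomorphism fixing those vertices puts the new gadget into a standard form, which can be computed without the certificate. The sum can then be evaluated on the standard form. Doing this layer by layer computes the network's output from $y$ alone, so a small accurate network gives a small solver.

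For Theorem 2.5, the set elements are copies of one graph with different markings. Each marking selects half of the masked shares of the answer. A singleton network handles one marking at a time, so the same simulation applies.

### 5.3 Sketch of the Upper Bound

Three-variable tests ensure that every choice of masks selects one vertex in each gadget, and that the selected labels are consistent and satisfy the equations. Any graph that passes therefore contains a certificate. The answer can be read from $q$ compatible vertices, or from two set elements that mark complementary halves.

## 6 Discussion

For unstructured sets and for pairwise graph networks, a representable function with a small circuit has a small symmetric network. From order three onward, this principle is equivalent to the existence of small solvers for all verifiers. Under Assumption 2.4, the WL hierarchy alone does not determine the order that a task requires: a function can be representable at order three and become affordable only at order $k+1$.

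### 6.1 Limitations

The size lower bounds are conditional. By Theorem 2.7, unconditional versions would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Theorem 2.5 bounds total size rather than symmetric width, and it uses weight sharing across vertices. It does not restore the conjecture of [25] for plain vectors, which is false. Our hard functions are designed for the proof, and we do not know whether natural graph tasks show the same gap.

# Appendices

## A Preliminaries

Fix a verifier of size at most $s$, counting its inputs, and an integer $q\ge4$. The letters $e,e'$ denote two-element subsets of $[q]$.

### A.1 Quadratic Equations

**Lemma A.1.** One can efficiently construct $O(s)$ equations in $O(s)$ variables over $\mathbb F_2$, each of the form

$$G:\quad w_iw_j+w_l=b_G\qquad(i,j,l\text{ distinct}),$$

where $b_G$ is a constant or a bit of $y$. The system is solvable exactly when $y$ has an accepted certificate, and every solution has $w_1=\mathrm{ans}(y)$.

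*Proof.* In fresh variables, the equations $\xi_1\xi_2+\xi_3=0$, $\xi_1\xi_2+\xi_4=1$ and $\xi_3\xi_4+\xi_0=0$ force $\xi_0=0$. The equation $\xi_0\xi_1+w=b$ then sets $w=b$. Multiplication by a variable set to $1$ copies a wire, and $w_iw_j+w_l=1$ is a NAND gate. Encode the verifier with these equations, require acceptance, and copy its answer to $w_1$. ∎

When an equation $G$ is under discussion, $i,j,l$ denote its first, second and third variables.

### A.2 Transcripts

A *transcript* $\pi$ has two kinds of coordinates:

- a *share* $a_{i,u}$ for each variable $i$ and each $u\in[q]$;
- a *flow* $\gamma^G_E$ for each equation $G$ and each edge $E$ of the complete graph on $[q]^2$.

It is *valid* for $y$ if, for every $G$ and every point $p=(u,v)\in[q]^2$,

$$\sum_{E\ni p}\gamma^G_E=a_{i,u}a_{j,v}+\mathbb 1_{v=1}\,a_{l,u}+\mathbb 1_{p=(1,1)}\,b_G.\tag{1}$$

**Lemma A.2.** A valid transcript exists exactly when $y$ has an accepted certificate. Every valid transcript has $\sum_ua_{1,u}=\mathrm{ans}(y)$.

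*Proof.* Put $w_i=\sum_ua_{i,u}$. Summing (1) over $p$ gives $0=w_iw_j+w_l+b_G$, so Lemma A.1 applies. Conversely, split a solution into arbitrary shares. The right side of (1) is then $1$ at an even number of points. Pair these points and put flow $1$ on the edges of the pairing. ∎

### A.3 Masks

A *cycle* is either a triangle in $[q]^2$ or a *square* $e\times e'$. The four edges of that square are $e\times\{v\}$ for $v\in e'$ and $\{u\}\times e'$ for $u\in e$.

A *mask* $r$ consists of bits $\alpha_{i,e}$, for all variables and pairs, and bits $\lambda^G_Z$, for all equations and cycles. Define the masked transcript $\pi^r=(\tilde a,\tilde\gamma)$ by

$$\tilde a_{i,u}=a_{i,u}+\sum_{e\ni u}\alpha_{i,e},\tag{2}$$

$$\tilde\gamma^G_E=\gamma^G_E+\sum_{Z\text{ with edge }E}\lambda^G_Z+\begin{cases}\alpha_{i,e}\,a_{j,v}+\mathbb 1_{v=1}\,\alpha_{l,e}&E=e\times\{v\},\\ \alpha_{j,e}\,\tilde a_{i,u}&E=\{u\}\times e,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

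**Lemma A.3.** If $\pi$ is valid, so is $\pi^r$.

*Proof.* A cycle has an even number of edges at $p$. The left side of (1) therefore changes by

$$(\tilde a_{i,u}+a_{i,u})a_{j,v}+\mathbb 1_{v=1}(\tilde a_{l,u}+a_{l,u})+(\tilde a_{j,v}+a_{j,v})\tilde a_{i,u}.$$

The two terms $\tilde a_{i,u}a_{j,v}$ cancel. What remains is the change in the right side. ∎

For a mask bit $\beta$, write $\pi^\beta$ for $\pi$ masked by the unit vector at $\beta$. Define an involution $\theta_\beta$ on masks as follows. It flips $\beta$. In addition, if $\beta=\alpha_{j,e'}$, it performs

$$\lambda^G_{e\times e'}\leftarrow\lambda^G_{e\times e'}+\alpha_{i,e}\tag{4}$$

for every $e$ and every equation $G$ whose second variable is $j$. Here $i$ is the first variable of $G$.

**Lemma A.4.** For all $\pi$, $r$ and $\beta$, we have $(\pi^\beta)^{\theta_\beta r}=\pi^r$.

*Proof.* The shares agree by (2). If $\beta$ is a cycle bit, its contribution to the flows is added twice. Otherwise, fix $G$ and consider the role in $G$ of the variable to which $\beta$ belongs. If that variable does not occur in $G$, nothing changes.

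If $\beta=\alpha_{l,e}$, the constant $1$ is added twice on the edge $e\times\{1\}$.

If $\beta=\alpha_{i,e}$, the value $a_{j,v}$ is added twice on each edge $e\times\{v\}$. The second case of (3) is unaffected, because $\tilde a_{i,u}$ is the same on both sides.

Finally, let $\beta=\alpha_{j,e'}$, and first ignore (4). The two sides then differ by $\alpha_{i,e}$ on each edge $e\times\{v\}$ with $v\in e'$. They also differ by

$$a_{i,u}+\tilde a_{i,u}=\sum_{e\ni u}\alpha_{i,e}$$

on each edge $\{u\}\times e'$, and they agree elsewhere. The total difference is the sum over $e$ of $\alpha_{i,e}$ times the square $e\times e'$. The update (4) cancels it. ∎

## B Definition of the Hard Functions

### B.1 The Graph of a Transcript

The graph is divided into *cells*. Each cell $F$ has a set $R_F$ of mask bits and a set $K_F$ of transcript coordinates. There are two kinds of *large* cells.

- The *share cell* $(i,u)$ has $R_{(i,u)}=\{\alpha_{i,e}:e\ni u\}$ and $K_{(i,u)}=\{a_{i,u}\}$.
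- The *equation cell* $(G,p)$, with $p=(u,v)$, has
$$R_{(G,p)}=R_{(i,u)}\cup R_{(j,v)}\cup R_{(l,u)}\cup\{\lambda^G_Z:Z\text{ passes through }p\},$$
$$K_{(G,p)}=\{a_{i,u},a_{j,v},a_{l,u}\}\cup\{\gamma^G_E:E\ni p\}.$$

There is also one *small* cell for each mask bit, with $K_F=\varnothing$. The small cell of a square bit has $R_F=\{\lambda^G_{e\times e'},\alpha_{i,e}\}$. Every other small cell contains only its own bit.

Write $F'\prec F$ if $F'$ is small, $F'\ne F$ and $R_{F'}\subseteq R_F$. Say that $F$ *holds* a share if that share lies in $K_F$. The definitions, together with (2) and (3), give three facts.

- **(F1)** The formula for a coordinate of $\pi^r$ in $K_F$ uses only mask bits in $R_F$ and coordinates of $\pi$ in $K_F$.
- **(F2)** If $\lambda^G_{e\times e'}\in R_F$, then $\alpha_{i,e}\in R_F$.
- **(F3)** A cell holds at most one share of each variable.

The graph $x(\pi)$ has a vertex $(F,\xi)$ for each cell $F$ and each $\xi\in\mathbb F_2^{R_F}$. Whenever $F'\prec F$, it joins $(F,\xi)$ to $(F',\xi|_{R_{F'}})$. The label of $(F,\xi)$ consists of the name $F$, the instance $y$, and the *values* $\pi^r|_{K_F}$, where $r$ is any mask extending $\xi$. The values are well defined by (F1). The assignment $\xi$ is not part of the label.

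One channel stores adjacency, and the others store the labels on the diagonal. Since $|R_F|=O(q^4)$, we have $D\le s\,2^{O(q^4)}$ and $C\le\mathrm{poly}(s,q)$. For fixed $y$, only the values depend on $\pi$.

### B.2 Well-Formed Graphs

Call an arbitrary tensor of these dimensions *well formed* if it encodes an undirected graph, its labels have the above format with a common $y$, and the following conditions hold.

1. Each cell $F$ has $2^{|R_F|}$ vertices.
2. If $F'\prec F$, each vertex of $F$ has exactly one neighbour in $F'$, called its *projection*. Projections commute along chains $F''\prec F'\prec F$.
3. If $F''\prec F'$ are both small, each vertex of $F''$ is the projection of exactly two vertices of $F'$.
4. Distinct vertices of a large cell differ in some projection.
5. The values of each vertex of $(G,p)$ satisfy (1).
6. If vertices of large cells $F$ and $F'$ have equal projections to every small cell below both, their values agree on $K_F\cap K_{F'}$.
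7. Two vertices of a share cell have equal values exactly when their projections differ in an even number of cells.

Two vertices that satisfy the hypothesis of condition 6 are called *compatible*.

If $\pi$ is valid, then $x(\pi)$ is well formed. Conditions 1–4 are immediate. Conditions 5, 6 and 7 follow from Lemma A.3, (F1) and (2), respectively.

**Lemma B.1 (Soundness).** In a well-formed graph, $y$ has an accepted certificate. Choose any vertex in the small cell of each bit $\alpha_{1,e}$. Each share cell $(1,u)$ then has a unique vertex with these projections, and the values of these $q$ vertices sum to $\mathrm{ans}(y)$.

*Proof.* Extend the choice to all small cells, consistently with the projections. Condition 3 allows this, since the only requirement is that each square cell's vertex lie above the one chosen $\alpha$-vertex beneath it.

Let $F$ be large. By (F2), the small cells below $F$ are exactly those of the bits in $R_F$. By conditions 1 and 3, they admit $2^{|R_F|}$ consistent choices. By conditions 2 and 4, projection maps the vertices of $F$ injectively to these choices. Condition 1 makes this map a bijection.

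Our choice therefore selects one vertex in each large cell. By condition 6, their values combine into a single transcript, which is valid by condition 5. Now apply Lemma A.2. ∎

### B.3 The Two Functions

On single graphs, define

$$g_{\rm graph}(x)=\mathbb 1\big[x\text{ is well formed and }\mathrm{ans}(y)=1\big].$$

For sets, let $q$ be even and split $[q]$ into a left and a right *side*, each of size $q/2$. A *hint* for a side consists of one vertex from each share cell $(1,u)$ with $u$ in that side, all pairwise compatible. Add one channel whose diagonal marks a set of vertices.

Define $g_{\rm set}(X)=1$ if all of the following hold, and $g_{\rm set}(X)=0$ otherwise:

- apart from the new channel, all $x_n$ equal the same well-formed graph;
- some element marks a left hint, and some element marks a right hint;
- $\mathrm{ans}(y)=1$.

Both functions are symmetric and are defined on all inputs.

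Let $X(\pi)$ contain one marked copy of $x(\pi)$ for each hint of each side. The hints do not depend on $\pi$, and there are $N\le2^{q^2}$ of them. For valid $\pi$,

$$g_{\rm graph}(x(\pi))=g_{\rm set}(X(\pi))=\mathrm{ans}(y).$$

## C Lower Bound of Main Result

### C.1 Moves

Give each cell $F$ a *host*: a large cell whose mask bits include $R_F$. A large cell is its own host, and a vertex has the host of its cell.

**Lemma C.1.** For each mask bit $\beta$, there is an isomorphism $x(\pi)\to x(\pi^\beta)$ that preserves every cell. We call it the *move* $\beta$. It fixes all vertices hosted by a large cell $F$ in each of these cases:

- $\beta=\alpha_{i,\{u,u'\}}$, and $F$ holds neither $a_{i,u}$ nor $a_{i,u'}$;
- $\beta=\lambda^G_Z$, and $F$ is not a cell $(G,p)$ with $p$ on $Z$.

In these cases $\pi^\beta$ and $\pi$ also agree on $K_F$.

*Proof.* By (F2), $\theta_\beta$ induces a bijection of each $\mathbb F_2^{R_F}$. These bijections commute with restriction, so they preserve edges. They preserve labels by Lemma A.4.

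In the listed cases, $\theta_\beta$ alters no bit of $R_F$. This is clear for $\beta$ itself. For the bits in (4), a large cell containing $\lambda^G_{e\times e'}$ holds a share $a_{j,v}$ with $v\in e'$, which is excluded. The last claim follows from (F1). ∎

A move permutes the hints of each side. It is therefore also an isomorphism $X(\pi)\to X(\pi^\beta)$, after reordering the set.

### C.2 Completion Lemma

For a set $\mathcal T$ of large cells, write $K_{\mathcal T}=\bigcup_{F\in\mathcal T}K_F$. Call $\mathcal T$ *sparse* if every variable has a share outside $K_{\mathcal T}$. A sparse set also omits some cell $(G,p)$ of each equation $G$.

**Lemma C.2.** Let $\mathcal T\subseteq\mathcal T'$ be sparse. There is a map

$$\mathrm{ext}_{\mathcal T,\mathcal T'}:\mathbb F_2^{K_{\mathcal T}}\to\mathbb F_2^{K_{\mathcal T'}},$$

computable in polynomial time given $y$, with the following property. Every valid $\pi$ can be carried, by moves that fix all vertices hosted in $\mathcal T$, to a valid $\pi'$ with

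$$\pi'|_{K_{\mathcal T'}}=\mathrm{ext}_{\mathcal T,\mathcal T'}(\pi|_{K_{\mathcal T}}).$$

*Proof.* By composition, it suffices to treat $\mathcal T'=\mathcal T\cup\{F\}$ with $F\notin\mathcal T$.

Consider each share $a_{i,u}\in K_F\setminus K_{\mathcal T}$. By sparsity, choose $u^*$ with $a_{i,u^*}\notin K_{\mathcal T'}$. If $a_{i,u}=1$, apply the move $\alpha_{i,\{u,u^*\}}$. After these moves, all new shares are zero.

If $F=(G,p)$, also choose $p^*$ with $(G,p^*)\notin\mathcal T'$. Consider each $p'\notin\{p,p^*\}$ with $(G,p')\notin\mathcal T$. If $\gamma^G_{\{p,p'\}}=1$, apply the move of the triangle $\{p,p',p^*\}$. This changes no share. Among the flows at $p$, it changes only those to $p'$ and $p^*$.

By Lemma C.1, all these moves fix the vertices hosted in $\mathcal T$ and the coordinates in $K_{\mathcal T}$. By Lemma A.3, the transcript remains valid.

Every coordinate in $K_F\setminus K_{\mathcal T}$ is now zero, except possibly $\gamma^G_{\{p,p^*\}}$. Equation (1) at $p$ determines that coordinate from the others. This rule defines $\mathrm{ext}_{\mathcal T,\mathcal T'}$ on all assignments. ∎

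### C.3 Simulation Without the Certificate

**Proposition C.3.** Let $f$ be a singleton network of order $k<q/2$ with $\ell$ layers, built from arbitrary maps. Then $f(X(\pi))$ is the same for all valid $\pi$. It can be computed from $y$ with

$$(\ell+1)\,\big(s\,N D^k\,2^{kq^2}\big)^{O(1)}$$

elementary steps, vector additions and evaluations of the maps of $f$. The same holds for a graph network of order $k<q$ on $x(\pi)$.

*Proof.* Let $\mathcal T(t)$ be the set of hosts of the entries of $t$. Let $\mathcal T(n)$ be the set of share cells $(1,u)$ with $u$ in the side of hint $n$. Put $\mathcal T(n,t)=\mathcal T(n)\cup\mathcal T(t)$. By (F3), one side together with any $k$ large cells is sparse, because $q/2+k<q$.

For each layer and each $(n,t)$ we compute a table $H_{n,t}$, indexed by all assignments to $K_{\mathcal T(n,t)}$. It has $2^{O(kq^2)}$ entries. We maintain that, for **every** valid $\pi$, the state on input $X(\pi)$ is

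$$h_{n,t}=H_{n,t}\big(\pi|_{K_{\mathcal T(n,t)}}\big).\tag{5}$$

The initial tables are zero. Entries that arise from no valid transcript are filled by the same rules as the others, so we never need to recognize them.

*Vertex layer.* Fix $(n,t)$ and an assignment $\tau$ to $K_{\mathcal T(n,t)}$. Split the sum over $d$ according to the host $F$ of $d$. For each $F$, compute

$$\tau_F=\mathrm{ext}_{\mathcal T(n,t),\,\mathcal T(n,t)\cup\{F\}}(\tau).$$

For $d$ hosted by $F$, the assignment $\tau_F$ and the instance $y$ determine $x_n[t,d]$. The assignment also determines an entry of each table $H_{n,t'}$ needed by $\psi$. Evaluate $\psi$ on these data, sum over $d$ and $F$, and apply $\rho$.

To verify (5), suppose $\tau$ is the restriction of a valid $\pi$. For each $F$, Lemma C.2 gives an isomorphism $X(\pi)\to X(\pi')$, where $\pi'$ is valid and extends $\tau_F$. This isomorphism fixes $t$ and the hint $n$, and it permutes the vertices hosted by $F$. By equivariance, the partial sum over those vertices is the same in $X(\pi)$ and $X(\pi')$. By (5) for the previous layer, applied to $\pi'$, it is the partial sum we computed.

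*Pooling layer.* Split the sum over $n'$ into the two sides. For each side, restrict $\tau$ to $K_{\mathcal T(t)}$ and complete it from $\mathcal T(t)$ to $\mathcal T(n',t)$. The corresponding isomorphism fixes $t$ and permutes the hints of that side, so the same argument applies.

*Output.* Group the pairs $(n,t)$ by the side of $n$ and the hosts of $t$. Every move preserves each group. Evaluate each group's sum by completing from $\varnothing$ to $\mathcal T(n,t)$. This uses no coordinate of $\pi$.

For graph networks, omit $n$. Any $k<q$ large cells form a sparse set. ∎

### C.4 Proof of the Lower Bounds

For Theorem 2.5, take $q=2\lceil(\log s)^{1/4}\rceil$ and $g=g_{\rm set}$. For Theorem 2.6, take $q=k+1$ and $g=g_{\rm graph}$. For its last statement, take $g_{\rm graph}$ with the first choice of $q$. In each case $N,D,C\le\mathrm{poly}(s)$, and Proposition C.3 covers the orders claimed. Use the verifier from Assumption 2.4.

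Let $f$ have size at most $S$. The table computation is a composition of $O(S)$ stages of affine maps, activations and table look-ups. Each stage increases magnitudes and errors by a factor of at most $2^{\mathrm{poly}(S,s)}$. Hence $\mathrm{poly}(S,s)$ bits of precision suffice to obtain the output within $0.01$. This gives a Boolean circuit in $y$ of size $(Ss^k)^{O(1)}$.

It remains to choose $\mu$, which we do by the minimax argument of [20]. Let $Y$ be the set of instances with an accepted certificate. Fix one valid transcript for each $y\in Y$, and let $f(y)$ be the network's output on the resulting input. Clipping outputs to $[0,1]$ only reduces the error, so assume they are clipped.

Suppose every distribution on $Y$ admits a network, of size at most $S$ and of an allowed order, with squared error below $1/5$. Since $Y$ is finite, the minimax theorem gives a finite mixture of such networks with

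$$\mathbb E_f\,(f(y)-\mathrm{ans}(y))^2\le0.21\qquad\text{for all }y\in Y.$$

The mean absolute error is then below $0.46$ for every $y$. Since $|Y|\le2^s$, Hoeffding's inequality gives $O(s)$ networks whose average is within $0.48$ of $\mathrm{ans}(y)$ on all of $Y$.

Simulate these networks and threshold their average at $1/2$. This is a solver of size $(Ss^k)^{O(1)}$, where $k$ is the largest allowed order. We have $s^k\le\exp(O((\log s)^{5/4}))$. For $S=\exp(s^{c_0/2})$ and large $s$, the solver contradicts Assumption 2.4. So some distribution $\mu$ forces squared error at least $1/5$. ∎

## D Upper Bound of Main Result

### D.1 Checking Well-Formedness

ReLU networks simulate Boolean circuits exactly. They also compute any function of an integer in $\{0,\dots,M\}$ with $O(M)$ neurons. Thus one vertex layer of order three can count, for each pair of vertices, the third vertices that satisfy any polynomial-size test of labels, adjacency and stored states. Two further layers broadcast a sum over all pairs.

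Each condition of Section B.2 has this form. For conditions 1–3, we count vertices or neighbours in a given cell, or triples that violate commutation. For conditions 4, 6 and 7, we count the vertices that lie in a cell below both members of a pair and are adjacent to the first but not the second. This is the number of differing projections. Condition 5 and the format checks involve at most two vertices.

A ReLU graph network of order three and size $\mathrm{poly}(s)$ therefore decides well-formedness and computes compatibility. It can also decide whether a marking is a left or a right hint.

### D.2 Representation at Order Three

To compute $g_{\rm graph}$, check well-formedness, read $y$ from the labels, and look up $\mathrm{ans}(y)$ in a table of size $2^{O(s)}$.

To compute $g_{\rm set}$, let the encoder output the unmarked graph and two flags for left and right hints. After pooling, the graphs are all equal exactly when every pooled graph entry is $0$ or $N$. Check this, check that both pooled flags are positive, and continue as for $g_{\rm graph}$.

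This proves statement (1) of Theorems 2.5 and 2.6.

### D.3 Efficient Representation

*Order $k+1$.* Here $q=k+1$. Check well-formedness, and count the $q$-tuples of pairwise compatible vertices in the cells $(1,1),\dots,(1,q)$ whose values sum to $1$. Pairwise compatible tuples correspond exactly to the choices in Lemma B.1. In a well-formed graph, the count is therefore positive exactly when $\mathrm{ans}(y)=1$. A network of order $q$ and polynomial size computes it.

*Ordinary networks.* Check well-formedness, choose the first vertex in each small cell of a bit $\alpha_{1,e}$, and apply Lemma B.1. For either choice of $q$, this is a Boolean circuit of size $\mathrm{poly}(s)$, and hence a ReLU network of that size. This completes Theorem 2.6.

*Pairwise networks.* Take a left hint and a right hint in a well-formed graph. Let $\Delta$ be the number of incompatible pairs with one vertex in each hint. Each such pair disagrees in exactly one cell $\alpha_{1,\{u,v\}}$, with $u$ on the left and $v$ on the right.

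Change the right hint's choice in these $\Delta$ cells. By condition 7, each change flips the value of one of its vertices. Afterwards all $q$ vertices are pairwise compatible, so Lemma B.1 gives

$$\mathrm{ans}(y)=\Delta+\sum_{\text{vertices of the two original hints}}\text{value}\pmod 2.\tag{6}$$

Define $\psi(x,x')=-N^2$ if the unmarked graphs differ. Otherwise, let $\psi(x,x')=1$ if the graph is well formed, $x$ marks a left hint, $x'$ marks a right hint, and the right side of (6) is odd. Let $\psi(x,x')=0$ in all remaining cases.

By Section D.1, $\psi$ is a graph network of order three and size $\mathrm{poly}(s)$. On every input,

$$g_{\rm set}(X)=\mathrm{clip}\Big(\sum_{n,n'=1}^N\psi(x_n,x_{n'})\Big).$$

This completes Theorem 2.5. ∎

## E Necessity of the Assumption

*Proof of Theorem 2.7.* Colour the pairs $(n,t)$, initially with a single colour. In each round, refine the colour of $(n,t)$ by two multisets:

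- the data $\big(x_n[t,d],(\text{colour of }(n,t'))_{t'}\big)$, as $d$ varies;
- the colours of $(n',t)$, as $n'$ varies.

On any two inputs, the joint partition stabilizes within $2ND^{k-1}$ rounds. By induction on layers, the stable colour determines the state of every singleton network of order $k$. The multiset of stable colours therefore determines $g$.

We implement this refinement by hashing, as is done for WL in [1]. Represent colours by $b$ bits. Apply a $2ND^k$-wise independent hash function with values in $\{0,1\}^b$ to each item of a multiset, and add the results as integer vectors. Such hash functions have circuits of polynomial size [8].

Two distinct multisets have the same sum with probability at most $2^{-b}$. To see this, condition on all hashes except that of an item whose multiplicities differ. Hash the old colour and the two sums to obtain the new colour, using fresh hash functions in each round. At the end, sum hashes over all $(n,t)$ to obtain a fingerprint $\Phi(X)$.

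There are at most $2^s$ inputs. For a suitable $b=\mathrm{poly}(s)$, a union bound gives fixed hash functions with no collision on any pair of inputs. Then $\Phi(X)$ determines $g(X)$. The fingerprint is computed by a ReLU singleton network of order $k$, and by a Boolean circuit, both of size $\mathrm{poly}(s)$.

Consider the verifier that accepts $(y,z)$ when $\Phi(z)=y$ and then outputs $g(z)$. Its answers are consistent, and it has size $\mathrm{poly}(s)$. Appending its solver to the network for $\Phi$ gives the required network. Graph networks are the case $N=1$. ∎

## F Inverting Weisfeiler–Leman Invariants

*Proof of Theorem 2.8.* We first pass to a fixed vocabulary. Add one vertex for each label channel, and order these new vertices linearly. Join each old vertex to the channels in which its label has a $1$. The three relations are adjacency, this order, and this incidence.

Being a linear order, and each position in it, are definable with three variables and counting. Well-formedness therefore still depends only on $I_3$. Every move fixes the new vertices, and their incidence with an old vertex is determined by that vertex's label. So Proposition C.3 still applies, with arbitrary hosts for the new vertices.

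Next we compute $I_k(x(\pi))$ without $\pi$, for fixed $k<q$. A round of WL refinement is a vertex layer in which $\psi$ is a one-hot encoding and $\rho$ renames the resulting data in lexicographic order. Run the table computation for $D^{k-1}+1$ rounds. In each round, rename all the data that occur anywhere in the tables.

The output step gives the number of tuples of each colour. Discard the colours with count zero, which preserves the relative order of the others. If a valid $\pi$ exists, the remaining colours, their definitions and their counts give $I_k(x(\pi))$. The procedure takes polynomial time when $q=O((\log s)^{1/4})$, whether or not a valid transcript exists.

*Part 1.* Suppose $I_k$ can be inverted in polynomial time. View an arbitrary Boolean circuit as a verifier with empty instance and constant answer. Take $q=k+1$, run the procedure above, and run the inverter on its output for the inverter's time bound.

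If the circuit is satisfiable, the inverter returns a structure with invariant $I_k(x(\pi))$. Since $k\ge3$, that structure is well formed. If the circuit is unsatisfiable, no well-formed structure exists, by Lemma B.1. Testing the result for well-formedness thus decides satisfiability, so $\mathsf P=\mathsf{NP}$.

Conversely, inversion is an $\mathsf{NP}$ search problem, with the size of the structure given in unary as usual. It is therefore solvable in polynomial time if $\mathsf P=\mathsf{NP}$.

*Part 2.* Use the uniform family of verifiers for factoring, with $q=2\lceil(\log s)^{1/4}\rceil$. Consider the property that a structure is well formed for some member of this family and has answer $1$. It depends only on $I_3$, and it is decidable in polynomial time by Section D.3.

Otto [9] proved that every property definable in fixed-point logic with counting can be decided in polynomial time from $I_k$, for some fixed $k$. For all large instances we have $q>k$, so the procedure above computes this invariant from $y$. If the property were definable, we could compute $\mathrm{ans}(y)$ in polynomial time, and hence factor integers. ∎
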